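# Stream Reasoning in Temporal Datalog with Object-Bounded Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream reasoner must decide when an answer is final and when stored input can be discarded. Ronca, Kaminski, Cuenca Grau, Motik and Horrocks formalised these tasks as four decision problems for temporal Datalog. They placed the two data-dependent problems in P in data complexity for nonrecursive queries with restricted rules and unary numbers. We show that both are in NC¹ in data complexity, with binary numbers, for every *object-bounded* query: one whose answers each follow from facts about a bounded number of objects. This covers all nonrecursive queries and a syntactic class of *confined* queries, which may recurse towards both past and future. For confined queries the NC¹ bound is tight, and all four problems are ExpSpace-complete in combined complexity. For nonrecursive queries we remove all the earlier restrictions: data complexity drops to AC⁰, and the two data-independent problems remain co-NExp-complete. Finally, forgetting is undecidable for a fixed query in which just one rule violates confinement.

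## 1 Introduction

Temporal rules let a monitoring application describe how events are caused, how long their effects last, and when they recur. They also make a stream harder to process, because an answer may depend on input that is very old or has not yet arrived.

**Example 1.** A distributor tracks refrigerated containers and the goods inside them, using the following rules.

$$
\begin{aligned}
\mathit{Warm}(x,t)\land \mathit{Warm}(x,t+1)&\to \mathit{Fault}(x,t+1)\\
\mathit{Fault}(x,t)\land \mathit{Unserviced}(x,t+1)&\to \mathit{Fault}(x,t+1)\\
\mathit{Fault}(x,t)\land \mathit{In}(y,x,t)&\to \mathit{Spoiled}(y,t)\\
\mathit{Spoiled}(y,t)&\to \mathit{Spoiled}(y,t+1)\\
\mathit{Spoiled}(y,t)\land \mathit{Sold}(y,z,t)\land \mathit{Registers}(z,t')&\to \mathit{Notify}(z,t)\\
\mathit{Notify}(z,t)&\to \mathit{Notify}(z,t+86400)
\end{aligned}
$$

A fault lasts until the container is serviced, and it spoils the contents for good. A buyer of spoiled goods who registers at any time is owed a daily notice.

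Ronca et al. (2018a) isolated four problems that arise when such a query is evaluated over a stream.

- *Definitive time point* (DTP): given the input so far, are the answers at a certain time final?
- *Forgetting* (Forget): given the input so far, can the facts up to a certain time be deleted without changing any pending or future answer?
- *Delay*: on every stream, are answers final after $d$ steps?
- *Window*: on every stream, does it suffice to store the last $s$ steps?

They proved that DTP is PSpace-complete in data complexity and that the other three problems are undecidable. Their main positive results concern nonrecursive queries that are *connected*, meaning that each rule has at most one time variable and this variable occurs in the head. For these queries, DTP is in P in data complexity. So is Forget if the rules mention no time points. Delay and Window are co-NExp-complete if the rules mention no constants at all. All these bounds assume unary numbers.

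They left three questions open: whether the side conditions can be lifted, what happens with binary numbers, and which extensions of the nonrecursive language keep all four problems decidable. The last question matters even for simple applications, since any rule saying that a property persists is recursive.

We address all three questions, with the results shown below. Upper bounds hold for binary numbers and lower bounds for unary numbers. The suffix "-c" stands for "complete".

| Queries | DTP (data) | Forget (data) | DTP (combined) | Forget, Delay, Window (combined) |
|---|---|---|---|---|
| all nonrecursive | in AC⁰ | in AC⁰ | PSpace-c | co-NExp-c |
| confined | NC¹-c | NC¹-c | ExpSpace-c | ExpSpace-c |
| arbitrary | PSpace-c (known in unary) | undecidable | ExpSpace-c | undecidable (known) |

In Section 4.1 we introduce object-bounded queries and their syntactic subclass of confined queries. The latter includes Example 1 and the whole wind-turbine example of Ronca et al., whose recursive part lies outside their tractability results. Neither notion limits the number of objects in the stream.

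Section 4.2 contains our main theorem: DTP and Forget are in NC¹ for every fixed object-bounded query. We sharpen this to AC⁰ for nonrecursive queries. We also show that neither of the two conditions defining confinement can be dropped, even for one rule of a fixed query, without making Forget undecidable.

In Section 4.3 we treat Delay and Window, together with the combined complexity of DTP and Forget. Full proofs are in the appendix.

## 2 Preliminaries

We use the language of Ronca et al. (2018a), which goes back to Chomicki and Imieliński (1988).

**Syntax.** Constants are *objects* or integer *time points*, and variables have the same two sorts. A time term is a time point or an expression $t+j$, where $t$ is a time variable and the *offset* $j$ is an integer. A *rigid* predicate has only object arguments. A *temporal* predicate has object arguments followed by one time argument. Each predicate is extensional (EDB) or intensional (IDB). A *fact* is an atom whose arguments are constants.

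A *rule* has a conjunction of atoms as its body and one atom as its head. Every head variable occurs in the body (*safety*), and the head is IDB unless the body is empty. A *program* is a finite set of rules, and a *dataset* is a finite set of EDB facts. A *query* is a pair $Q=\langle P_Q,\Pi_Q\rangle$ of an IDB predicate and a program. Unless we say otherwise, $P_Q$ is temporal. We write $\Pi$ for $\Pi_Q$ when $Q$ is clear.

Draw an edge from the head predicate of each rule to each of its body predicates. Predicate $P$ *reaches* $P'$ if there is a path, possibly empty, from $P$ to $P'$. A rule is *recursive* if one of its body predicates reaches its head predicate. A query is *nonrecursive* if it has no recursive rule.

Throughout, $p$ is the number of predicates of $\Pi$, $v$ is the largest number of object variables in a rule, and $b$ is the maximum of $2$ and the lengths of the rule bodies.

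Let $E$ be a dataset. For an integer $c$, the dataset $E[c]$ consists of the rigid facts of $E$ and its temporal facts after $c$. The dataset $E^{\le c}$ consists of the rigid facts and the temporal facts at or before $c$. For a set or tuple $X$ of objects, $E|_X$ consists of the facts of $E$ whose objects all occur in $X$ or in $\Pi$.

**Semantics and standard reasoning.** Rules are read as universally quantified implications, with $+$ interpreted over $\mathbb Z$. We write $E\vdash\alpha$ if $\Pi\cup E$ entails the fact $\alpha$. This holds exactly when $\alpha$ has a *derivation*: a finite tree labelled by ground rule instances and facts of $E$, whose root has head $\alpha$, and in which the children of a node derive its body atoms. Entailment is monotone in $E$. We write $Q(E,\tau)$ for the set of tuples $\mathbf o$ with $E\vdash P_Q(\mathbf o,\tau)$.

**Complexity.** In data complexity the query is fixed, and in combined complexity it is part of the input. Circuit classes are uniform, and NC¹-hardness refers to AC⁰ reductions. We use three standard results.

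- **(F1)** Fix a finite alphabet and a number $q$. Agreement on all monadic second-order (MSO) sentences of quantifier rank at most $q$ is an equivalence of finite index on labelled linear orders, and it is a congruence for concatenation (Shelah 1975).
- **(F2)** Products of sequences over a fixed finite monoid are computable in NC¹. Deciding whether a product over the symmetric group $S_5$ is the identity is NC¹-hard (Barrington 1989). Addition and comparison of binary numbers are in AC⁰, while sorting and reduction modulo a constant are in NC¹ (see Vollmer 1999).
- **(F3)** Satisfiability of propositional linear temporal logic (LTL) over $\mathbb Z$, with past and future operators, is in PSpace (Sistla and Clarke 1985; see Artale et al. 2013 for this timeline).

## 3 Stream Reasoning Problems

A *$\tau_{in}$-history* is a dataset with no temporal fact after $\tau_{in}$. A *$\tau_{in}$-update* is a dataset consisting only of temporal facts after $\tau_{in}$. Updates may mention new objects.

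**Definition 1** (Ronca et al. 2018a). Let $D$ be a $\tau_{in}$-history, let $\tau_{mem}\le\tau_{out}\le\tau_{in}$, and let $d,s\ge0$.

- DTP holds for $\langle Q,D,\tau_{in},\tau_{out}\rangle$ if $Q(D\cup U,\tau_{out})=Q(D,\tau_{out})$ for all $\tau_{in}$-updates $U$.
- Forget holds for $\langle Q,D,\tau_{in},\tau_{out},\tau_{mem}\rangle$ if $Q(D\cup U,\tau)=Q(D[\tau_{mem}]\cup U,\tau)$ for all $\tau_{in}$-updates $U$ and all $\tau\ge\tau_{out}$.
- Delay holds for $\langle Q,d\rangle$ if $Q(H\cup U,\sigma-d)=Q(H,\sigma-d)$ for all $\sigma$, all $\sigma$-histories $H$ and all $\sigma$-updates $U$.
- Window holds for $\langle Q,d,s\rangle$ if $Q(H\cup U,\tau)=Q(H[\sigma-s]\cup U,\tau)$ for all such $\sigma,H,U$ and all $\tau>\sigma-d$.

Each problem asks whether an answer can be lost by deleting the temporal facts on one side of a cut. This lets us treat them together. We put $D=\emptyset$ for Delay and Window, and $d=s=0$ for DTP and Forget.

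**Definition 2.** A *candidate* for an instance is a triple $(F,c,\alpha)$, where $F$ is a dataset, $c$ is an integer and $\alpha=P_Q(\mathbf o,\tau)$, that meets the conditions below. Let $E=D\cup F$, and define $E^-$ by the last column.

| Problem | $F$ | $c$ | $\tau$ | $E^-$ |
|---|---|---|---|---|
| DTP | a $\tau_{in}$-update | $\tau_{in}$ | $\tau=\tau_{out}$ | $E^{\le c}$ |
| Forget | a $\tau_{in}$-update | $\tau_{mem}$ | $\tau\ge\tau_{out}$ | $E[c]$ |
| Delay | any | any | $\tau=c-d$ | $E^{\le c}$ |
| Window | any | any | $\tau>c+s-d$ | $E[c]$ |

The candidate is a *counterexample* if $E\vdash\alpha$ and $E^-\nvdash\alpha$. The *anchors* of the instance are $0$ and all time points occurring in it, whether in $\Pi$, in $D$, or as one of $\tau_{in},\tau_{out},\tau_{mem}$.

**Proposition 1.** *Each of the four problems fails for an instance exactly when the instance has a counterexample. If $(F,c,\alpha)$ is a counterexample, $F_0\subseteq F$ and $D\cup F_0\vdash\alpha$, then $(F_0,c,\alpha)$ is also a counterexample.*

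Counterexamples are preserved by permutations of objects that fix the objects of $\Pi\cup D$. Facts over predicates not occurring in $\Pi$ play no role, and we ignore them.

## 4 Complexity of Stream Reasoning

Our upper bounds allow binary numbers, constants of both sorts in rules, several time variables per rule, and rigid heads with temporal bodies.

### 4.1 Object-Bounded Queries

A notice in Example 1 can depend on arbitrarily many input facts, spread over an arbitrarily long period. Those facts, however, concern just one container, one item and one buyer.

**Definition 3.** A query $Q$ is *$k$-bounded* if, for every dataset $E$ and every $P_Q$-fact $\alpha$ with $E\vdash\alpha$, there is a set $X$ of at most $k$ objects such that $E|_X\vdash\alpha$. It is *object-bounded* if it is $k$-bounded for some $k$.

The following sufficient condition can be checked in polynomial time.

**Definition 4.** A rule is *tight* if all its object variables occur in its head. A predicate $P$ is *sealed* if every rule whose head predicate is reached by $P$ is tight. A query is *confined* if each of its recursive rules

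- **(C1)** is tight, and
- **(C2)** has at most one body atom whose predicate is not sealed.

**Proposition 2.** *Every confined query is $(v\cdot b^{p})$-bounded.*

Confinement places no condition on time terms, and it permits nonlinear recursion among sealed predicates. All nonrecursive queries are confined, as are all queries without object variables. In Example 1, $\mathit{Fault}$ is sealed, $\mathit{Spoiled}$ and $\mathit{Notify}$ are not, and all three recursive rules satisfy (C1) and (C2).

### 4.2 Definitive Time Point and Forgetting

**Object-bounded queries.** For Forget, the update is added on both sides of the comparison, so enlarging it may destroy a counterexample. Moreover, one and the same update must fail to yield the answer in combination with every group of objects in the retained history. Our first step makes this quantification explicit.

Fix a $k$-bounded query and an instance of DTP or Forget. Let $O$ consist of the objects of $D$ that are not in $\Pi$, together with $2k$ fresh objects. Fix placeholder objects $e_1,\dots,e_{2k}$ not in $\Pi$.

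An *extension* of a tuple $\mathbf x$ of $k$ distinct objects from $O$ is a tuple $\mathbf z$ of $2k$ distinct objects from $O$ that begins with $\mathbf x$. The *slice* $D_{\mathbf z}$ is obtained from $D|_{\mathbf z}$ by renaming each $z_i$ to $e_i$. A tuple or dataset is *small* if it mentions only $e_1,\dots,e_k$ and objects of $\Pi$.

**Lemma 1.** *The instance has a counterexample if and only if there are a tuple $\mathbf x$ of $k$ distinct objects from $O$, a small tuple $\mathbf a$, a small $\tau_{in}$-update $U$, and a time point $\tau$ allowed by Definition 2, such that*

1. *$D_{\mathbf z}\cup U\vdash P_Q(\mathbf a,\tau)$ for some extension $\mathbf z$ of $\mathbf x$, and*
2. *$(D_{\mathbf z}\cup U)^-\vdash P_Q(\mathbf a,\tau)$ for no extension $\mathbf z$ of $\mathbf x$.*

There are polynomially many slices, and each is a word over an alphabet that depends only on $Q$. The behaviour of a slice under all updates is determined by its image in a fixed finite monoid. The existence of a common update $U$ therefore depends on the slices only through the *set* of their images. There are constantly many such sets, so the search over updates can be carried out in advance.

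**Theorem 1.** *For every fixed object-bounded query, DTP and Forget are in NC¹. There is a fixed confined query for which both are NC¹-hard.*

Since updates contain no rigid facts, tractability survives if we also allow unrestricted recursion over rigid background data.

**Corollary 1.** *Fix a query with $\Pi_Q=\Pi_1\cup\Pi_2$, where $\Pi_1$ has no temporal predicates and no head predicate of $\Pi_2$ occurs in $\Pi_1$. Suppose that $\langle P_Q,\Pi_2\rangle$ is object-bounded when the predicates of $\Pi_1$ are regarded as EDB. Then DTP and Forget are in P. For some such query, both are P-hard.*

**Nonrecursive queries.** With several time variables in a rule, an answer can depend on facts arbitrarily far away. The radius arguments of Ronca et al. then no longer apply. However, a nonrecursive program cannot measure a long gap between facts, so we can slide the facts of a counterexample towards the anchors.

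Let $r$ be twice the largest absolute value of an offset in $\Pi$ (zero if there is none), and put
$$m=b^p,\qquad R=(2p+1)r+d+s,\qquad W=(m+2)(R+1).$$

**Lemma 2.** *Consider an instance of any of the four problems with a nonrecursive query. If it has a counterexample, then it has a counterexample $(F,c,P_Q(\mathbf o,\tau))$ in which $|F|\le m$, and in which $c$, $\tau$ and all time points of $F$ lie within distance $W$ of an anchor.*

For DTP and Forget with a fixed query, $m$ and $W$ are constants. All these candidates can then be inspected in parallel.

**Theorem 2.** *For every fixed nonrecursive query, DTP and Forget are in AC⁰.*

**The general case.** The undecidability proof for Forget by Ronca et al. takes the query as part of the input. It leaves open whether each fixed query has a decision procedure. We show that this fails as soon as one rule violates confinement. Call a connected query *forward-propagating* if no body atom of a rule is later than its head.

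**Theorem 3.** *There is a fixed connected, constant-free, forward-propagating query for which Forget is undecidable. It can be chosen so that its only violation of Definition 4 is one rule failing (C1). It can also be chosen so that its only violation is one rule failing (C2).*

### 4.3 Data-Independent Problems and Combined Complexity

When the query is part of the input, Lemma 2 gives counterexamples with exponentially many facts and with time points of polynomial bit length. Hence neither the side conditions of Ronca et al. nor the coding of numbers affects the complexity of Delay and Window.

**Theorem 4.** *For nonrecursive queries, Forget, Delay and Window are co-NExp-complete in combined complexity, and DTP is PSpace-complete.*

For an object-bounded query, Proposition 1 bounds the number of objects in a counterexample. It remains to search over an unbounded timeline on which derivations may move in both directions. We reduce this search to LTL satisfiability. A model witnesses $E^-\nvdash\alpha$, and a family of locally compatible linear orders witnesses $E\vdash\alpha$.

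**Lemma 3.** *Let $I$ be an instance of any of the four problems, with an arbitrary query, and let $O$ be a finite set of objects containing those of $\Pi\cup D$. Whether $I$ has a counterexample mentioning only objects from $O$ is decidable in space polynomial in $|I|$, $|O|^{v+1}$ and the largest absolute value of a number in $\Pi$.*

**Theorem 5.** *For confined queries, all four problems are ExpSpace-complete in combined complexity. The upper bound also holds for queries promised to be $k$-bounded, with $k$ given in binary as part of the input.*

Lemma 3 also settles DTP for arbitrary queries under binary coding.

**Corollary 2.** *For arbitrary queries and binary numbers, DTP is PSpace-complete in data complexity and ExpSpace-complete in combined complexity.*

## 5 Related Work

The four problems, and their connection to query containment, are due to Ronca et al. (2018a). Our co-NExp lower bounds come from their reductions and from Benedikt and Gottlob (2010).

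Ronca et al. (2018b) study window validity for forward-propagating queries, using an algorithm that also stores derived facts. They prove PSpace-completeness for queries without object variables and ExpSpace-completeness when the object domain is fixed in advance, both with unary numbers. Their method of grounding objects and then applying automata is the closest precursor of Lemma 3. Ronca (2019) and Ronca et al. (2022) develop the design-time problems further. To our knowledge, this line of work gives no tractability result for Forget with recursive queries, and it does not improve the P bounds for nonrecursive ones.

Cruz-Filipe, Gaspar and Nunes (2020) use the same language to compute answers conditional on future input. The related question of how much history a temporal database must retain was studied by Chomicki (1995) and Toman (2001).

For query *evaluation*, Chomicki (1990) obtained tractability by separating recursion over time from recursion over data. Confinement is in the same spirit as his multi-separable programs. The use of regular languages to place evaluation in NC¹ is familiar from ontology-mediated queries in LTL (Artale et al. 2021). Theorem 1 must in addition handle quantification over all updates, and histories with unboundedly many objects. The bounds in Corollary 2 match those for entailment in DatalogMTL (Brandt et al. 2017; Wałęga et al. 2019).

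Two of our proofs adapt known devices. Theorem 3 uses rules that detect errors in an encoded computation, as in Gaifman et al. (1993). It represents counters by distances in time, as in Artale et al. (2025). The local orders in Lemma 3 resemble those used to simulate two-way alternating automata by one-way automata (Geffert and Okhotin 2014).

## 6 Conclusion and Future Work

For tractable DTP and Forget, it suffices that each answer depends on boundedly many objects. Confined queries guarantee this syntactically and keep all four problems decidable. For nonrecursive queries, connectedness, the absence of constants and unary coding are all unnecessary.

We have not classified individual recursive queries. It would be useful to know which confined queries have Forget in AC⁰, and which queries beyond Corollary 1 have it in P.

## A Proofs for Sections 3 and 4.1

**Proof of Proposition 1.** In each equation of Definition 1, the right-hand side is contained in the left-hand side by monotonicity. For DTP we have $(D\cup U)^{\le\tau_{in}}=D$. For Forget we have $(D\cup U)[\tau_{mem}]=D[\tau_{mem}]\cup U$.

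For the other two problems, every dataset splits uniquely into a $\sigma$-history $H$ and a $\sigma$-update $U$. Take $c=\sigma$ for Delay. Take $c=\sigma-s$ for Window, noting that $(H\cup U)[c]=H[c]\cup U$ because $s\ge0$. This proves the first statement.

The second statement follows from $(D\cup F_0)^-\subseteq(D\cup F)^-$. ∎

**Proof of Proposition 2.** Call an object in a derivation *extra* if it occurs neither in $\Pi$ nor in the derived fact. A derivation of a fact with a sealed predicate uses only tight rules. By induction on its height, it has no extra objects.

Let the *level* of a predicate be the number of predicates it reaches. Put $k_0=0$ and $k_j=v+bk_{j-1}$. We show by induction on $j$ that a derivation of a $P$-fact, with $P$ of level at most $j$, has at most $k_j$ extra objects.

We may assume that $P$ is not sealed. Then no predicate in its strongly connected component $K$ is sealed. A recursive rule with head predicate in $K$ has a body atom with predicate in $K$. By (C2), all its other body atoms have sealed predicates.

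Starting at the root, follow the child with predicate in $K$ for as long as the rule applied is recursive. By (C1), the nodes passed contain no extra objects. Neither do the subtrees branching off, since their predicates are sealed.

The descent ends at an instance of a nonrecursive rule, which contributes at most $v$ extra objects. It has at most $b$ children, each with a predicate of level at most $j-1$. Each child's subtree contributes at most $k_{j-1}$ further objects. This completes the induction.

An answer fact itself has at most $v$ objects outside $\Pi$. Its derivation therefore has at most $v+k_p\le vb^p$ objects outside $\Pi$, and we take these as $X$. ∎

## B Proofs for Section 4.2

Several lower bounds use the following construction.

**Lemma 4.** *Let $\Pi_0$ be a program with a nullary IDB predicate $\mathit{Yes}$. Let $Q$ have output predicate $G$ and extend $\Pi_0$ with the rules*
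$$A(t)\land B(t-1)\land B(t+1)\to G(t),\qquad A(t)\land \mathit{Yes}\to G(t),$$
*where $A,B,G$ are fresh and $A,B$ are EDB. Let $D_0$ be a dataset over the predicates of $\Pi_0$, with time points in $[0,n]$ for some $n\ge1$. The following are equivalent:*

1. *$\Pi_0\cup D_0$ entails $\mathit{Yes}$;*
2. *DTP holds for $\langle Q,\,D_0\cup\{B(n-1),A(n)\},\,n,\,n\rangle$;*
3. *Forget holds for $\langle Q,\,D_0\cup\{B(-1),A(0),B(1)\},\,n,\,0,\,-1\rangle$.*

*If $\Pi_0$ has no EDB predicates, these statements are also equivalent to Delay for $\langle Q,0\rangle$, and to Window for $\langle Q,0,0\rangle$.*

*Proof.* In (2), the update $\{B(n+1)\}$ yields $G(n)$, which is the only possible answer at $n$. So DTP holds exactly when the history already yields $G(n)$, that is, exactly when (1) holds.

If (1) holds, then over any dataset containing $D_0$ we derive $G(\tau)$ exactly when $A(\tau)$ is present. This gives (3). If (1) fails, then the empty update and $G(0)$ give a counterexample to (3).

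Now suppose that $\Pi_0$ has no EDB predicates. If (1) holds, then $G$ agrees with $A$ over every dataset, so Delay and Window hold. Otherwise $F=\{B(-1),A(0),B(1)\}$ and $G(0)$ give a counterexample, with $c=0$ for Delay and $c=-1$ for Window. ∎

The query $Q$ is nonrecursive if $\Pi_0$ is, and confined if $\Pi_0$ is.

### Object-bounded case

**Proof of Lemma 1.** Let $(F,c,\alpha)$ be a counterexample. Choose a set $X$ of at most $k$ objects, none in $\Pi$, with $(D\cup F)|_X\vdash\alpha$. By Proposition 1, we may replace $F$ with $F|_X$. By safety, the objects of $\alpha$ lie in $X$ or in $\Pi$.

After permuting objects outside $\Pi\cup D$, we may assume that $X\subseteq O$. Pad $X$ to a tuple $\mathbf x$ of $k$ distinct objects. Obtain $U$ and $P_Q(\mathbf a,\tau)$ from $F$ and $\alpha$ by renaming each $x_i$ to $e_i$.

For every extension $\mathbf z$, the datasets $D_{\mathbf z}\cup U$ and $(D_{\mathbf z}\cup U)^-$ are renamed copies of $(D\cup F)|_{\mathbf z}$ and $((D\cup F)^-)|_{\mathbf z}$. Both conditions follow by monotonicity.

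Conversely, suppose the conditions hold. Obtain $F$ and $\alpha$ from $U$ and $P_Q(\mathbf a,\tau)$ by renaming each $e_i$ to $x_i$. Condition 1 gives $D\cup F\vdash\alpha$.

Suppose that $(D\cup F)^-\vdash\alpha$. By $k$-boundedness, $((D\cup F)^-)|_Y\vdash\alpha$ for some $Y$ with $|Y|\le k$, and we may take $Y\subseteq O$. Since $|O|\ge2k$, some extension of $\mathbf x$ contains $Y$. This contradicts condition 2. ∎

**Proof of Theorem 1.** Fix a $k$-bounded query and one of the two problems. We test the condition of Lemma 1.

*Step 1: a finite monoid.* As labels we use three markers $\mathsf{zero},\mathsf{cut},\mathsf{ans}$ and all expressions $P(\mathbf u)$. Here $P$ is an EDB predicate of $\Pi$, and $\mathbf u$ fills its object positions with placeholders and objects of $\Pi$. A *letter* is a set of labels, and $\square$ is the empty letter.

Given a dataset $E$ over these objects and integers $c,\tau$, we label $\mathbb Z$ as follows.

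- A temporal fact $P(\mathbf u,j)$ puts the label $P(\mathbf u)$ on position $j$.
- Each rigid fact is put on position $c$.
- The three markers go on $0$, $c$ and $\tau$, respectively.

For each small tuple $\mathbf a$, there is an MSO sentence $\varphi^+_{\mathbf a}$ over this labelled order that expresses $E\vdash P_Q(\mathbf a,\tau)$. To obtain it, ground the object variables of $\Pi$ over the placeholders and the objects of $\Pi$. Quantify universally over a set of integers for each temporal $P(\mathbf u)$, and over a truth value for each rigid $P(\mathbf u)$, now including IDB predicates. Then state that if this interpretation contains $E$ and satisfies the rules, it contains $P_Q(\mathbf a,\tau)$. Offsets are fixed numbers of successor steps, and the time points of $\Pi$ are at fixed distances from $\mathsf{zero}$.

Requiring only the rigid facts, and the temporal facts on the appropriate side of $\mathsf{cut}$, gives a sentence $\varphi^-_{\mathbf a}$ that expresses $E^-\vdash P_Q(\mathbf a,\tau)$.

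Apply (F1) with the largest quantifier rank of these finitely many sentences. We obtain a morphism $\eta$ from finite words onto a finite monoid $M$. The truth of each sentence in $\cdots\square\square\,w\,\square\square\cdots$ depends only on $\eta(w)$, so we may write $\mu\models\varphi$ for $\mu\in M$.

Choose $N\ge1$ such that $\varepsilon=\eta(\square)$ satisfies $\varepsilon^N=\varepsilon^{2N}$. All these data depend only on the query and the problem.

*Step 2: splitting at $\tau_{in}$.* Consider the labelling for $D_{\mathbf z}\cup U$, $c$ and $\tau$. Let $w(\mathbf z,\tau)$ be its factor from the least anchor to $\tau_{in}$. This factor does not depend on $U$.

Let $u$ be the factor starting at $\tau_{in}+1$ and extending far enough to include all remaining labels. It does not depend on $\mathbf z$. It records $U$, carries $\mathsf{ans}$ if $\tau>\tau_{in}$, and carries $\mathsf{zero}$ if $\tau_{in}<0$.

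Define
$$S(\mathbf x,\tau)=\{\eta(w(\mathbf z,\tau)) : \mathbf z\text{ an extension of }\mathbf x\}\subseteq M.$$
With $S=S(\mathbf x,\tau)$, the two conditions of Lemma 1 become
$$\mu\,\eta(u)\models\varphi^+_{\mathbf a}\ \text{ for some }\mu\in S,\qquad \mu\,\eta(u)\models\varphi^-_{\mathbf a}\ \text{ for no }\mu\in S.\tag{$*$}$$

*Step 3: polynomially many choices of $\tau$.* For DTP there is only one choice. For Forget, all $\tau>\tau_{in}$ are allowed and give the same words $w(\mathbf z,\tau)$, so we treat them as one case.

Suppose that $\tau\in[\tau_{out},\tau_{in}]$ is not an anchor. Between the two neighbouring anchors, every $w(\mathbf z,\tau)$ has the same factor $\square^i\{\mathsf{ans}\}\square^j$. If $i\ge2N$ and $j\ge N$, then $\varepsilon^{i}=\varepsilon^{i-N}$ and $\varepsilon^{j}=\varepsilon^{j+N}$. Replacing $\tau$ with $\tau-N$ then changes none of the images.

Repeating this, we may assume that $\tau$ is within distance $2N$ of an anchor. Only linearly many cases remain.

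*Step 4: eliminating the update.* Fix $S\subseteq M$, a small tuple $\mathbf a$, and whether $\tau>\tau_{in}$. Let $L$ be the set of words $u$ such that:

- $u$ satisfies $(*)$;
- $u$ uses only $\mathsf{zero}$, $\mathsf{ans}$ and temporal labels $P(\mathbf u)$ with $\mathbf u$ small;
- $u$ carries $\mathsf{zero}$ at most once;
- $u$ carries $\mathsf{ans}$ exactly once if $\tau>\tau_{in}$, and never otherwise.

The language $L$ is regular, and there are constantly many such languages.

If $\tau_{in}\ge0$, a suitable update (together with a suitable $\tau$, in the case $\tau>\tau_{in}$) exists exactly when $L$ contains a word without $\mathsf{zero}$. This is one precomputed bit.

If $\tau_{in}<0$, we need a word of $L$ that carries $\mathsf{zero}$ at position $-\tau_{in}$. The prefixes of words of $L$ that end at $\mathsf{zero}$ form a regular language, so their lengths form an ultimately periodic set. Membership in this fixed set is decided by comparisons with constants and one reduction modulo a constant.

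*Step 5: the circuit.* For each of the polynomially many pairs $(\mathbf z,\tau)$, compute $\eta(w(\mathbf z,\tau))$ as follows. Sort the anchors up to $\tau_{in}$, together with $\tau$ if $\tau\le\tau_{in}$, and remove duplicates. Read off the letter at each of these positions. A run of $\ell$ positions between two of them contributes $\varepsilon^\ell$, which is determined by $\ell$ if $\ell<N$ and by $\ell\bmod N$ otherwise. Multiply the resulting linearly many elements of $M$.

By (F2), this is an NC¹ computation. Disjunctions over $\mathbf z$ then give all the sets $S(\mathbf x,\tau)$. A counterexample exists exactly when the test of Step 4 succeeds for some $\mathbf x$, some $\mathbf a$ and some case for $\tau$. The whole circuit is in NC¹.

*Hardness.* Let $\Pi_0$ consist of the following rules, for all $g,h\in S_5$, where $1$ is the identity:
$$\mathit{Start}(t)\to V_1(t),\qquad V_g(t)\land L_h(t+1)\to V_{gh}(t+1),\qquad V_1(t)\land \mathit{End}(t)\to \mathit{Yes}.$$
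It has no object variables, so it is confined. Over $\{\mathit{Start}(0),L_{h_1}(1),\dots,L_{h_n}(n),\mathit{End}(n)\}$, it entails $\mathit{Yes}$ exactly when $h_1\cdots h_n=1$. Now apply Lemma 4 and (F2). ∎

**Proof of Corollary 1.** All datasets compared in DTP and Forget have the same rigid facts as $D$. Hence $\Pi_1$ has the same consequences over all of them, and $\Pi_2$ cannot add to these. Compute them in polynomial time, add them to $D$, and apply Theorem 1 to $\langle P_Q,\Pi_2\rangle$.

For hardness, apply Lemma 4 to a fixed nontemporal Datalog program whose evaluation is P-hard (Dantsin et al. 2001). ∎

### Nonrecursive case

**Lemma 5.** *Let $\Pi$ be nonrecursive, and let $T\subseteq\mathbb Z$ contain $\tau$ and all time points of $\Pi\cup E$.*

1. *Every time point in a derivation from $E$ lies within distance $pr$ of $T$.*
2. *Let $f:T\to\mathbb Z$ fix the time points of $\Pi$. Suppose that $f(a)-f(a')=a-a'$ whenever either difference has absolute value at most $(2p+1)r$. Then $E\vdash P_Q(\mathbf o,\tau)$ if and only if $f(E)\vdash P_Q(\mathbf o,f(\tau))$.*

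*Proof.* Every branch of a derivation has at most $p$ nodes. The time argument of a leaf, if any, is in $T$. By safety, the time argument of any other head is either a time point of $\Pi$ or within distance $r$ of that of a body atom. Part 1 follows by induction.

For part 2, put $g(a+\delta)=f(a)+\delta$ for $a\in T$ and $|\delta|\le pr$. If $a+\delta$ and $a'+\delta'$ differ by at most $r$, then $|a-a'|\le(2p+1)r$, and so
$$(f(a)+\delta)-(f(a')+\delta')=(a+\delta)-(a'+\delta').$$
Thus $g$ is well defined and preserves all differences of size at most $r$.

In a rule instance, atoms that share a time variable are at most $r$ apart, so $g$ shifts them equally. It also fixes the time points of $\Pi$. Hence $g$ maps derivations from $E$ to derivations from $f(E)$. The map $f$ is injective and $f^{-1}$ satisfies the same hypotheses, which gives the converse. ∎

**Proof of Lemma 2.** A derivation has at most $m$ leaves, so by Proposition 1 we may assume that $|F|\le m$. Let $T$ consist of the anchors, $c$, $\tau$ and the time points of $F$. At most $m+2$ of its elements are not anchors.

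Call the gap between two consecutive elements of $T$ *long* if it exceeds $R$. Move the elements of $T$, keeping the anchors and the lengths of all other gaps fixed, as follows.

- Before the first anchor and after the last, shrink every long gap to $R+1$.
- Between two consecutive anchors, shrink every long gap except the last to $R+1$, and lengthen the last one to compensate.

The resulting map $f$ is increasing and keeps long gaps long. It therefore preserves a difference whenever that difference or its image has size at most $R$. Each image is joined to an anchor by at most $m+2$ gaps of length at most $R+1$, so it lies within distance $W$ of an anchor.

The triple $(f(F),f(c),P_Q(\mathbf o,f(\tau)))$ is a candidate. For DTP and Forget, this holds because $f$ is increasing and fixes the anchors. For Delay, it holds because $d\le R$. For Window, we have $\tau-c>s-d\ge-R$. So either $\tau-c$ is preserved, or it exceeds $R\ge s-d$ both before and after the move.

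Finally, $f(D)=D$, and $f(E^-)$ is the dataset $(f(E))^-$ for the cut $f(c)$. Applying Lemma 5 to $E$ and to $E^-$ shows that the new candidate is a counterexample. ∎

**Proof of Theorem 2.** Let $a$ be the largest arity in $\Pi$. Let $O_*$ consist of the objects of $\Pi\cup D$ and $ma$ fresh objects. Let $T_*$ be the set of integers within distance $W+pr$ of an anchor. By Lemma 2 and renaming, it suffices to inspect the candidates described in that lemma whose objects lie in $O_*$. By Lemma 5, their derivations use only $O_*$ and $T_*$.

For a fixed query, an element of $O_*$ is described by a pointer into the input or by one of constantly many names. An element of $T_*$ is described by an anchor and a bounded displacement. Candidates and derivations have constantly many atoms, so each has only polynomially many possible descriptions.

Checking that a description is a candidate, or a derivation from $E$ or from $E^-$, requires only equality tests on objects, comparisons of numbers of the form "anchor plus constant", and disjunctions over the facts of $D$. These are in AC⁰. The statement that some candidate has a derivation from $E$ and none from $E^-$ adds constantly many layers of polynomial fan-in. ∎

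### General case

**Proof of Theorem 3.** We reduce from the halting problem for two-counter machines started with empty counters (Minsky 1967).

A transition $i$ has a source state and a target state. For each counter $n\in\{1,2\}$, it has a change $\delta_n(i)\in\{-1,0,1\}$ and possibly a zero test. A *run* is a sequence of transitions $i_1,\dots,i_\ell$ with values $\nu_{j,n}\in\mathbb N$ such that:

- $i_1$ starts in the initial state, and $\nu_{1,n}=0$;
- the target of $i_j$ is the source of $i_{j+1}$, and $\nu_{j+1,n}=\nu_{j,n}+\delta_n(i_j)$;
- $\nu_{j,n}=0$ whenever $i_j$ tests counter $n$.

We assume that the final state is not initial and give it an idle loop. A run is *halting* if it ends with this loop. In that case $\ell\ge2$.

*The instance.* The history $D$ uses transitions as objects. It contains the temporal fact $\mathit{Go}(0)$ and the following rigid facts:

- $\mathit{Tr}(i)$ for every transition $i$;
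- $\mathit{First}(i)$ if $i$ starts in the initial state, and $\mathit{Last}(i)$ if $i$ is the final loop;
- $\mathit{Clash}(i,i')$ if the target of $i$ is not the source of $i'$;
- $\mathit{Zero}_n(i)$ if $i$ tests counter $n$;
- $\mathit{Move}_{n,e}(i)$ for $e=1-\delta_n(i)$.

We set $\tau_{in}=\tau_{out}=\tau_{mem}=0$, so the only fact to be forgotten is $\mathit{Go}(0)$.

*The query.* The temporal EDB predicates are $\mathit{Go}$, $\mathit{New}$ and $\mathit{Cfg}$, and the output predicate is $G$. A fact $\mathit{New}(y,t)$ says that $y$ is born at $t$. A fact $\mathit{Cfg}(i,y_1,y_2,t)$ says that transition $i$ is taken at $t$, with the ages of $y_1$ and $y_2$ as counter values.

Write $\mathbf y=(y_1,y_2)$, and let $\mathit{New}(\mathbf y,t)$ and $\mathit{Old}(\mathbf y,t)$ abbreviate the conjunctions over both components. The rules, for $n\in\{1,2\}$ and $e\in\{0,1,2\}$, are as follows.

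$$
\begin{aligned}
&(1)&&\mathit{New}(y,t)\to \mathit{Old}(y,t)\\
&(2)&&\mathit{Old}(y,t)\to \mathit{Old}(y,t+1)\\
&(3)&&\mathit{Go}(t-1)\land \mathit{Cfg}(x,\mathbf y,t)\land \mathit{First}(x)\land \mathit{New}(\mathbf y,t)\to \mathit{Run}(t)\\
&(4)&&\mathit{Run}(t-1)\land \mathit{Cfg}(x,\mathbf y,t)\land \mathit{Tr}(x)\land \mathit{Old}(\mathbf y,t)\to \mathit{Run}(t)\\
&(5)&&\mathit{Run}(t-1)\land \mathit{Cfg}(x,\mathbf y,t)\land \mathit{Last}(x)\land \mathit{Old}(\mathbf y,t)\to G(t)\\
&(6)&&\mathit{Old}(y,t-e-1)\land \mathit{New}(y',t)\to \mathit{Off}_e(y,y',t)\\
&(7)&&\mathit{New}(y,t)\land \mathit{Old}(y',t+e-1)\to \mathit{Off}_e(y,y',t+1)\\
&(8)&&\mathit{Off}_e(y,y',t)\to \mathit{Off}_e(y,y',t+1)\\
&(9)&&\mathit{Cfg}(x,\mathbf y,t-1)\land \mathit{Cfg}(x',\mathbf y',t)\land \mathit{Clash}(x,x')\to \mathit{Err}(t)\\
&(10)&&\mathit{Cfg}(x,\mathbf y,t)\land \mathit{Zero}_n(x)\land \mathit{Old}(y_n,t-1)\to \mathit{Err}(t)\\
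&(11)&&\mathit{Cfg}(x,\mathbf y,t-1)\land \mathit{Cfg}(x',\mathbf y',t)\land \mathit{Move}_{n,e}(x)\land \mathit{Off}_e(y_n,y'_n,t)\to \mathit{Err}(t)\\
&(12)&&\mathit{Err}(t)\to \mathit{Err}(t+1)\\
&(13)&&\mathit{Err}(t)\to G(t)
\end{aligned}
$$

This query does not depend on the machine. It is connected, constant-free and forward-propagating.

Rules (6)–(8) have two properties. First, $\mathit{Off}_e(y,y',t)$ is derived only if $y$ and $y'$ have birth times $\beta$ and $\beta'$ with $\beta'\ne\beta+e$. Second, if they have such birth times, it is derived for all $t\ge\max(\beta+1,\beta')$.

*A halting run gives a counterexample.* Take distinct fresh objects $y_{j,n}$. Let $U$ contain $\mathit{Cfg}(i_j,y_{j,1},y_{j,2},j)$ and $\mathit{New}(y_{j,n},\beta_{j,n})$, where $\beta_{j,n}=j-\nu_{j,n}$. Since $\nu_{j,n}\le j-1$, the set $U$ is a $0$-update. Rules (1)–(5) derive $G(\ell)$ from $D\cup U$.

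Over $D[0]\cup U$ there is no $\mathit{Go}$ fact, so no $\mathit{Run}$ fact is derived. Rules (9) and (10) do not apply, because the run is correct. Rule (11) does not apply, because $\beta_{j+1,n}=\beta_{j,n}+1-\delta_n(i_j)$. Hence $G(\ell)$ is not derived.

*A counterexample gives a halting run.* Suppose that $G(\tau)$ follows from $D\cup U$ but not from $D[0]\cup U$. The predicate $\mathit{Err}$ does not reach $\mathit{Go}$, so both datasets yield the same $\mathit{Err}$ facts. By (12) and (13), neither yields $\mathit{Err}(j)$ for any $j\le\tau$.

Thus $G(\tau)$ is derived by (5), preceded by a chain of applications of (4) that starts with (3) at some time $j_0<\tau$. This derivation supplies facts $\mathit{Cfg}(i_j,y_{j,1},y_{j,2},j)$ for $j_0\le j\le\tau$. It also supplies birth times $\beta_{j,n}\le j$ of the objects $y_{j,n}$, with $\beta_{j_0,n}=j_0$.

Updates contain no rigid facts. So every $i_j$ is a transition, $i_{j_0}$ starts in the initial state, and $i_\tau$ is the final loop. Put $\nu_{j,n}=j-\beta_{j,n}\ge0$. As no error is derived up to $\tau$, rule (9) shows that consecutive states match, and rule (10) shows that all zero tests succeed.

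Let $j_0\le j<\tau$ and $e=1-\delta_n(i_j)$. If $\beta_{j+1,n}\ne\beta_{j,n}+e$, then $\mathit{Off}_e(y_{j,n},y_{j+1,n},j+1)$ is derived, and (11) gives $\mathit{Err}(j+1)$, a contradiction. Hence $\nu_{j+1,n}=\nu_{j,n}+\delta_n(i_j)$, and we have a halting run.

*Shape of the query.* The recursive rules are (2), (4), (8) and (12). All of them satisfy (C2), since $\mathit{Old}$ and the EDB predicates are sealed. Only (4) fails (C1).

For the second form, replace (4) with
$$\mathit{Cfg}(x,\mathbf y,t)\land \mathit{Tr}(x)\land \mathit{Old}(\mathbf y,t)\to \mathit{Ok}(t),\qquad \mathit{Run}(t-1)\land \mathit{Ok}(t)\to \mathit{Run}(t).$$
The answers are unchanged. Every recursive rule is now tight, and only the last rule displayed fails (C2). ∎

## C Proofs for Section 4.3

**Proof of Theorem 4.** Define $O_*$ and $T_*$ as in the proof of Theorem 2. The quantities $m$, $W$, $|O_*|$ and $|T_*|$ are at most exponential in the input size. The elements of $O_*$ and $T_*$ have names of polynomial length.

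*Upper bounds.* To refute Forget, Delay or Window, guess a candidate as in Lemma 2, with objects in $O_*$. Ground $\Pi$ over $O_*$ and $T_*$, and compute the consequences of $E$ and of $E^-$. This takes exponential time, so the three problems are in co-NExp.

For DTP we always have $E^-=D$. We may therefore take $F$ to be the set of all temporal EDB facts over $O_*$ and $T_*$ that lie after $\tau_{in}$. Membership in this set is decidable in polynomial time.

An alternating procedure checks entailment by guessing a rule instance and branching universally over its body. Its recursion depth is at most $p$, and by Lemma 5 all numbers it needs have polynomial length. So entailment from $E$ and from $D$ is decidable in PSpace. Trying all answer tuples over $O_*$ stays within PSpace.

*Lower bounds.* Evaluation of nonrecursive Datalog is PSpace-hard (Dantsin et al. 2001), so Lemma 4 gives the bound for DTP. Ronca et al. (2018a) prove co-NExp-hardness of Delay and Window already for connected, constant-free nonrecursive queries.

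For Forget, we use their reduction with adjusted time parameters. Containment of constant-free nonrecursive Datalog queries $Q_1,Q_2$ is co-NExp-hard (Benedikt and Gottlob 2010). We may assume that the programs contain no facts and have disjoint IDB predicates, with outputs $G_1$ and $G_2$. Add a time argument $t$ to every atom, and add the rules
$$B(t-1)\land G_1(\mathbf x,t)\to G(\mathbf x,t),\qquad G_2(\mathbf x,t)\to G(\mathbf x,t),$$
where $B$ is a fresh EDB predicate and $G$ is the new output. Take $D=\{B(0)\}$ and $\tau_{in}=\tau_{out}=\tau_{mem}=0$.

If $Q_1$ is contained in $Q_2$, then $G$ agrees with $G_2$, which does not depend on $B$. So Forget holds. Otherwise, a dataset witnessing noncontainment, placed at time $1$, gives a counterexample. ∎

**Proof of Lemma 3.** Let $\rho$ be the largest absolute value of a number in $\Pi$. In this proof, "polynomial" means polynomial in $|I|$, $|O|^{v+1}$ and $\rho$.

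*Step 1: normal form.* Ground the object variables over $O$, and regard each $P(\mathbf o)$ as a predicate of its own. Every predicate is now nullary or has just a time argument. Then apply the following transformations in order.

1. In each rule that mentions time points, replace every time point $j$ with $t_0+j$ for a fresh variable $t_0$, and add $Z(t_0)$ to the body. Here $Z$ is fresh. The single fact $Z(0)$ is added to both $E$ and $E^-$.
2. In each rule, and for each time variable that is not in the head, replace the atoms containing that variable with a fresh nullary atom. Add a rule deriving this atom from the replaced atoms. Every rule now has at most one time variable.
3. Shift this variable so that a temporal head has offset $0$. Replace every body atom $P(t+j)$ with $P^{j}(t)$, where $P^0=P$ and the other predicates $P^j$ are fresh. For $0\le j<2\rho$, add the rules
$$P^{j}(t+1)\to P^{j+1}(t),\qquad P^{-j}(t-1)\to P^{-j-1}(t).$$

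The resulting program $\Gamma$ has polynomial size and entails the same facts over the original predicates. Some of its rules may have EDB heads, which is harmless.

Let $V_j$ consist of all nullary facts and all facts at times $j$ and $j+1$, over the predicates of $\Gamma$. Every ground instance of a rule of $\Gamma$ lies within some $V_j$.

*Step 2: local witnesses.* A fact $\alpha$ does not follow from $E^-$ exactly when some set $H^-\supseteq E^-$ is closed under $\Gamma$ and omits $\alpha$. Closure can be checked separately in each $V_j$.

For entailment, define a *certificate* to be a finite set $H^+$ of facts, together with a strict linear order $<_j$ on $H^+\cap V_j$ for each $j\in\mathbb Z$, such that:

- $<_j$ and $<_{j+1}$ agree on $H^+\cap V_j\cap V_{j+1}$;
- each fact of $H^+\setminus E$ is the head of a rule instance that lies within some $H^+\cap V_j$ and whose body facts all precede it in $<_j$.

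We claim that $\alpha$ follows from $E$ exactly when it belongs to some certificate.

Suppose that $\alpha$ follows from $E$. Order the entailed facts by the first stage of bottom-up evaluation at which they appear, breaking ties by a fixed linear order. For each entailed fact outside $E$, choose a rule instance deriving it from facts of earlier stages. The facts reachable from $\alpha$ through these instances form a finite set $H^+$. The restrictions of the order make it a certificate.

Conversely, take a certificate. Choose a finite interval of indices whose sets $V_j$ cover $H^+$ and which includes the index of one justifying instance for each fact of $H^+\setminus E$. Two finite linear orders that agree on their common elements extend to a linear order on their union: merge them between consecutive common elements. Moreover,
$$V_{j+1}\cap\bigcup_{i\le j}V_i=V_{j+1}\cap V_j.$$
So the orders $<_j$ in the interval can be merged one by one into a linear order on $H^+$. By induction along this order, every fact of $H^+$ is entailed. This proves the claim.

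*Step 3: the formula.* Fix an answer tuple $\mathbf o$. Only polynomially many tuples occur in heads of the grounded program, and we try them all. We build an LTL formula, evaluated at position $0$, whose propositional letters at position $j$ record:

- which facts at time $j$ belong to each of $D$, $F$, $H^+$ and $H^-$;
- which nullary facts belong to these sets, with these letters required to be constant over time;
- the order $<_j$, with one letter for each ordered pair of elements of $V_j$, described relative to $j$;
- markers, each true exactly once, for the anchors and for $c$, $\tau$, $c-d$ and $c+s-d$.

The order axioms, the agreement of consecutive orders and the closure of $H^-$ are polynomial-size conditions on neighbouring positions. So is the justification of a temporal fact at $j$, which lies in $V_{j-1}$ or $V_j$. The justification of a nullary fact is such a condition under the operator "at some time".

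Finiteness of $F$ and $H^+$ says that their temporal letters are eventually always false, in both directions. The conditions of Definition 2, the definition of $E^-$, and the requirement $P_Q(\mathbf o,\tau)\in H^+\setminus H^-$ are all expressed using the markers and the past and future operators. The letters for $D$ are defined from the anchor markers, and $F$ is restricted to the original EDB predicates.

It remains to enforce the prescribed distances from $0$ to each anchor, and from $c$ to $c-d$ and $c+s-d$. For a distance $\ell$, use a binary counter with $O(\log(\ell+2))$ additional letters. It is zero at the earlier marker, increases by one at each step, and stops at $\ell$. The later marker is placed where the counter first reaches $\ell$. This takes a formula of size polynomial in the bit length of $\ell$.

The whole formula has polynomial size. By Step 2, it is satisfiable exactly when there is a counterexample over $O$ with answer tuple $\mathbf o$. The lemma follows from (F3). ∎

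**Proof of Theorem 5.** Let $Q$ be $k$-bounded. Given a counterexample $(F,c,\alpha)$, choose $X$ with $|X|\le k$ and $(D\cup F)|_X\vdash\alpha$. By Proposition 1, we may replace $F$ with $F|_X$. After renaming, the counterexample is over the set $O$ consisting of the objects of $\Pi\cup D$ and $k$ fresh objects.

If $k$ is given in binary, then $|O|^{v+1}$ and the numbers in $\Pi$ are at most exponential in the input size. Lemma 3 therefore gives membership in ExpSpace. For confined queries, Proposition 2 supplies a value of $k$ with polynomially many bits.

For hardness, take a deterministic Turing machine for an ExpSpace-complete language. On input $w$, it stays within $2^n$ tape cells, where $n$ is polynomial in $|w|$. Write configurations as words in which the scanned cell also records the state. The next symbol of a cell is then a function $\delta(a,a',a'')$ of the symbols in its left neighbour, itself and its right neighbour. Since the head never leaves the tape, we may treat the tape as cyclic. We assume that the machine accepts exactly when a designated symbol $\mathit{acc}$ eventually appears in the first cell.

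We build a program $\Pi_0$ in which all predicates are IDB. Cells are addressed by $n$-tuples over two objects $\mathsf 0$ and $\mathsf 1$. Let $(\mathbf u,\mathbf u')$ range over the pair $(\mathsf 1^n,\mathsf 0^n)$ and the pairs
$$(x_1\dots x_{n-i-1}\,\mathsf 0\,\mathsf 1^i,\ \ x_1\dots x_{n-i-1}\,\mathsf 1\,\mathsf 0^i)\qquad(0\le i<n).$$
Their instances over $\{\mathsf 0,\mathsf 1\}$ are exactly the pairs of cyclically consecutive addresses. For all these pairs and all symbols $a,a',a''$, include the rules
$$
\begin{gathered}
C_a(\mathbf u,t)\to \mathit{Left}_a(\mathbf u',t),\qquad C_a(\mathbf u',t)\to \mathit{Right}_a(\mathbf u,t),\qquad C_{\mathit{acc}}(\mathsf 0^n,t)\to \mathit{Yes},\\
\mathit{Left}_a(\mathbf x,t)\land C_{a'}(\mathbf x,t)\land \mathit{Right}_{a''}(\mathbf x,t)\to C_{\delta(a,a',a'')}(\mathbf x,t+1).
\end{gathered}
$$

Let $\ell$ be least with $2^\ell>|w|$, and assume that $n>\ell$. Describe the first $2^\ell$ cells at time $0$ by facts. For the remaining cells, add the facts $\mathit{Bit}(\mathsf 0)$ and $\mathit{Bit}(\mathsf 1)$ and, for each $1\le i\le n-\ell$, the rule
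$$\bigwedge_{j\ne i}\mathit{Bit}(x_j)\to C_{\mathit{blank}}(x_1,\dots,x_{i-1},\mathsf 1,x_{i+1},\dots,x_n,0).$$

By induction on $t\ge0$, the program entails $C_a(\mathbf x,t)$ exactly when cell $\mathbf x$ holds $a$ after $t$ steps. No such fact is entailed at a negative time. So $\Pi_0$ entails $\mathit{Yes}$ exactly when the machine accepts.

The program has polynomial size, and its only numbers are $0$ and $1$. All its rules are tight, so all its predicates are sealed and it is confined. Lemma 4, with $D_0=\emptyset$, gives ExpSpace-hardness of all four problems. ∎

**Proof of Corollary 2.** Ronca et al. (2018a, Proposition 1) show that, for DTP, it suffices to consider updates and answers over the objects of $\Pi\cup D$ and one fresh object. This statement does not depend on how numbers are coded.

With this set as $O$, Lemma 3 uses polynomial space for a fixed query and exponential space in general. PSpace-hardness in data complexity is shown by Ronca et al. (2018a), and ExpSpace-hardness follows from Theorem 5. ∎
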